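# Noise dressing of the correlation matrix of Gaussian factor models, to within a logarithmic number of eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sample correlation matrix of $N$ jointly Gaussian variables observed at $T$ independent times, with no assumption on their correlations. Once the model covariances are divided by the sample standard deviations, the resolvent equation of Random Matrix Theory counts the eigenvalues above every threshold with error $O((1+\sqrt{N/T})\log T)$, with high probability. An additional independent signal of rank $r$ increases the error by at most $r$. We also bound the error of the uncorrected equation, and identify its leading term in the bulk when $N=O(T)$. For a binary hierarchical model with $N$ proportional to $T$, this error passes from a logarithm to a power of $N$ at an explicit threshold.

---

A factor model is usually confronted with data through the eigenvalues of the sample correlation matrix. To read a discrepancy as information, one must know how many eigenvalues a correct model can misplace through sampling noise alone. The models in question describe $N$ variables at $T$ times by $Y_i(t)=\sum_j\gamma_i^{(j)}f_j(t)+\gamma_i^{(0)}\epsilon_i(t)$, with common factors $f_j$ and Gaussian white noises $\epsilon_i$. We write them as

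$$Y=M+C^{1/2}\xi, \tag{1}$$

where $\xi$ is an $N\times T$ matrix of independent standard Gaussians. The matrix $C\ge0$ is arbitrary. It contains the noise and any number of Gaussian, serially independent factors. The deterministic matrix $M$, of rank $r$, contains any other factors, for instance sinusoidal ones.

Let $Y_i$ and $M_i$ denote rows, and let $v_i=|Y_i|^2/T$ be the sample variances. We scale the rows so that $\mathbb E v_i=C_{ii}+|M_i|^2/T=1$. A random $M$ independent of $\xi$ is covered by conditioning and rescaling, and subtracting sample means amounts to replacing $T$ by $T-1$. The sample correlation matrix is $\hat C_{ij}=Y_i\cdot Y_j/(|Y_i||Y_j|)$, and $\hat n(x)$ is the number of its eigenvalues larger than $x$.

Lillo and Mantegna [1] computed the dressed spectrum of one factor, multifactor and hierarchical models from the equation of Refs. [2,3],

$$\mathsf G(z)=\frac{T}{z-\sum_{i=1}^N\dfrac{\lambda_i}{T-\lambda_i\mathsf G(z)}}, \tag{2}$$

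where the $\lambda_i$ are the eigenvalues of $C$. For $\operatorname{Im}z>0$ it has a unique solution with $\operatorname{Im}\mathsf G<0$. This solution is $\int\rho(d\lambda)/(z-\lambda)$ for a measure $\rho$ of mass $T$ on $[0,\infty)$. On $(0,\infty)$, $\mathsf G$ has boundary values, and $\rho$ has a continuous density and mass $k_*=\min(T,\operatorname{rank}C)$ [4]. The predicted count is $n_C(x)=\rho(x,\infty)$.

Equation (2) is derived for covariance matrices. It also gives the limiting spectrum of $\hat C$ when $\|C\|$ is bounded [5] and in the equicorrelated model [6]. Smooth linear statistics [7] and spiked eigenvalues [8] have been analysed, and Zhou and Yin [9] show that standardization carries the variation of strong factors into statistics of the remaining spectrum. Control near the level spacing is known for correlation matrices of independent variables [10,11], and for covariance matrices with bounded population spectrum under regularity conditions on $\rho$ [12,13]. Factor models need not satisfy any of these hypotheses. A hierarchical model can have diverging eigenvalues on many scales, and its sample variances depend on each other and on the matrix they normalize.

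We remove all hypotheses on $C$. Put

$$q=1+\sqrt{N/T},\qquad C[v]_{ij}=C_{ij}/\sqrt{v_iv_j}.$$

**Theorem 1.** *For every $A>0$ there is a constant $c_A$ such that, for every model (1) with $T\ge2$, with probability at least $1-T^{-A}$,*

$$\sup_{x>0}\,|\hat n(x)-n_{C[v]}(x)|\le r+c_A\,q\log T.$$

Thus the sample variances act as if they were independent of the data from which they are computed. The next two results give the cost of ignoring them. Let

$$R=\max_i\sum_j|C_{ij}|\big(|C_{ij}|+|M_i\cdot M_j|/T\big).$$

This equals $\max_i\sum_jC_{ij}^2$ when $M=0$, and is at most $1$ when $C$ is diagonal.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-T^{-A}$,*

$$\sup_{x>0}\,|\hat n(x)-n_C(x)|\le r+c_A\big(q\log T+\sqrt{qR\log T}\big).$$

**Theorem 3.** *Fix $A,\delta>0$. Let $M=0$, $N\le T/\delta$ and $x\rho(x)\ge\delta T$. Put $\rho_j=\pi^{-1}|\operatorname{Im}[(I-\mathsf G(x)C/T)^{-1}]_{jj}|$, so that $\sum_j\rho_j=x\rho(x)$. For large $T$, with probability at least $1-T^{-A}$,*

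$$\hat n(x)=n_C(x)-\sum_j\rho_j(v_j-1)+O_{A,\delta}(\log T).$$

*Let $\sigma^2=\frac2T\sum_{i,j}\rho_i\rho_jC_{ij}^2$. If $\sigma/\log T\to\infty$, then $(\hat n(x)-n_C(x))/\sigma$ converges in law to a standard Gaussian.*

The logarithm in Theorem 1 cannot be improved. Taking $r=1$ and $C=\varepsilon I$ with $\varepsilon\to0$ reduces the statement to one about white Wishart matrices. For $T=N^4$ these are close in total variation to a shifted Gaussian Orthogonal Ensemble [14], whose counting function has maximal deviation of order $\log N$ [15].

The proof interpolates between the Gaussian noise and its free counterpart, an idea used in Refs. [16,17]. The spectrum is resolved on a scale adapted to the local density, as in Ref. [18]. The difficulty here is that the matrix $C[v]$ depends on the noise being interpolated. We show that the resulting terms obey deterministic bounds if the threshold is placed at a quantile of $n_{C[v]}$.

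The counts lie in $[0,T]$, so we may assume that $T$ is large and $q\le T$, whence $N\le T^3$. The symbol $\lesssim$ hides constants depending only on $A$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We write $b=C^{1/2}$, whose columns satisfy $|b_i|\le1$.

We begin with the resolvent. Let $\mathfrak c$ be an $N\times T$ matrix of free standard circular elements in a tracial von Neumann algebra $(\mathcal A,\varphi)$, so that $\|\mathfrak c\|\le q\sqrt T$. For $X\in\mathbb R^{N\times T}$, $a\in\mathbb R^N$ and $\tau>0$, put

$$\mathcal X=X+\sqrt\tau\,\mathfrak c,\qquad \Delta=\operatorname{diag}(e^{a_j}).$$

Let $\mu$ be the spectral measure of $\mathcal X^*b\Delta^{-1}b\mathcal X$ with respect to $\operatorname{Tr}\otimes\varphi$. It has mass $T$. For $\eta=\operatorname{Im}z>0$ define

$$\mathcal G=\begin{pmatrix}-\Delta&b\mathcal X\\ \mathcal X^*b&-z\end{pmatrix}^{-1},\qquad H=\begin{pmatrix}-\Delta&bX\\ X^{\top}b&-z\end{pmatrix},\qquad G=(\mathrm{id}\otimes\varphi)\mathcal G.$$

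Let $\Pi_1,\Pi_2$ be the projections on the two blocks, $P_1=C\oplus0$, $P_2=\Pi_2$, and $g_\alpha=\operatorname{Tr}P_\alpha G$. Then $g_2=\int d\mu/(\lambda-z)$ and $\operatorname{Im}\mathcal G=\eta\,\mathcal G\Pi_2\mathcal G^*\ge0$.

If $\mathfrak s$ is a matrix-valued semicircular element with covariance map $\mathcal S$, and $\operatorname{Im}Z>0$, the expectation $G_Z$ of $(\mathfrak s-Z)^{-1}$ satisfies $(-Z-\mathcal S(G_Z))G_Z=I$ [19]. Taking $Z=-H+i0$ gives

$$G^{-1}=H-\tau g_2P_1-\tau g_1P_2. \tag{3}$$

For $X=0$, $\tau=1$ and $\Delta=T\operatorname{diag}(v)$, this is Eq. (2) for $C[v]$, with $\mathsf G=-g_2$.

We need the derivatives of $U=\operatorname{Im}L$, where $L=\int\log(\lambda-z)\,d\mu$. Let $\nabla$ and $\nabla^2$ be the gradient and Laplacian in $X$, and $\partial_j=\partial/\partial a_j$. Put

$$y_1=\tau\operatorname{Im}g_2,\qquad y_2=\eta+\tau\operatorname{Im}g_1,\qquad \beta=(y_1y_2)^{-1/2},$$

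$$K=\eta\operatorname{Im}g_2,\qquad w_j=\Delta_{jj}\operatorname{Im}G_{jj},\qquad W=\sum_jw_j.$$

**Lemma 1.**

*(a) $\|\nabla U\|_2^2\le4/\tau$ and $|\tfrac12\nabla^2U-\partial_\tau U|\le(1+8/K)/\tau$.*

*(b) $\partial_jU=-w_j$, $\|\nabla U\|\le2\beta$ and $\|\nabla\partial_jU\|\le(1+4/K)\beta w_j$.*

*(c) $W=\int\eta\lambda|\lambda-z|^{-2}d\mu$. Moreover $\beta W\le\|\mathcal X\|/\tau$ and $W\le\|\mathcal X\|\sqrt{T/\tau}$.*

*(d) Let $X=0$ and $\tau=1$. Then $W\le qT$ and $\sum_jw_j^2\le qT$. If $\Gamma_{ij}=\langle V_i,V_j'\rangle$ for real vectors with $|V_i||V_j'|\le\gamma$ for all $i,j$, then*

$$\Big|\sum_{i,j}\Gamma_{ij}\partial_i\partial_jU\Big|\le3\gamma qT+\frac1K\sum_{i,j}|\Gamma_{ij}|w_iw_j.$$

*Proof.* Let $S=y_1P_1+y_2P_2$ and $\tilde G=S^{1/2}GS^{1/2}$. By (3), $G$ is symmetric and $\operatorname{Im}G=GSG^*=G^*SG$. Hence $\tilde G\tilde G^*=\operatorname{Im}\tilde G$, which implies $\|\tilde G\|\le1$. With $\nu=y_1y_2/\tau$ it also gives

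$$\|\Pi_1\tilde G\|_2^2=\nu-K,\qquad \|\Pi_2\tilde G\|_2^2=\nu\le T. \tag{4}$$

Next, $e^L=\det(G^{-1})\,e^{\tau g_1g_2}/\det(-\Delta)$. Indeed, both sides have logarithmic $z$-derivative $-g_2$, and both are asymptotic to $(-z)^T$ as $z\to i\infty$. By (3), the right side is stationary in $g_1,g_2$. Therefore $\partial_\tau L=-g_1g_2$, and $\partial U=\operatorname{Im}\operatorname{Tr}(G\,\partial H)$ for any directional derivative $\partial$ in $(X,a)$.

Define

$$Q_{\alpha\alpha'}=\operatorname{Tr}(\Pi_\alpha\tilde G\Pi_{\alpha'}\tilde G),\qquad J=\begin{pmatrix}0&\nu\\ \nu&0\end{pmatrix}-Q,\qquad p_\alpha(\partial)=y_\alpha\operatorname{Tr}(P_\alpha G\,\partial H\,G).$$

Differentiating (3) gives $J\,(\tau\partial g_2/y_1,\ \tau\partial g_1/y_2)^\top=-p(\partial)$, and thus

$$\partial\partial'U=\operatorname{Im}\big[\operatorname{Tr}(G\,\partial\partial'H)-\operatorname{Tr}(G\,\partial H\,G\,\partial'H)-p(\partial)^\top J^{-1}p(\partial')\big]. \tag{5}$$

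To see that $J$ is invertible, let $\bar Q_{\alpha\alpha'}=\|\tilde G_{\alpha\alpha'}\|_2^2\ge|Q_{\alpha\alpha'}|$. By (4),

$$|J_{12}|\ge\nu-\bar Q_{12}=\bar Q_{22}=\bar Q_{11}+K.$$

So $J_{12}$ is an entry of largest modulus, and $|\det J|\ge|J_{12}|^2-\bar Q_{11}\bar Q_{22}\ge K|J_{12}|$. Every entry of $J^{-1}$ therefore has modulus at most $1/K$.

A variation of $X$ in the direction $E$ gives $\partial_EH=\beta S^{1/2}\hat ES^{1/2}$, where $\hat E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}$. Hence $\nabla U=2\beta\operatorname{Im}\tilde G_{12}$. Since $\beta^2\nu=1/\tau$, both bounds on $\nabla U$ follow. Summing over the matrix units $E$, we find

$$\sum_E\operatorname{Tr}(G\,\partial_EH)^2=2g_1g_2+2\beta^2Q_{12},\qquad \sum_E|p_\alpha(\partial_E)|^2\le4\beta^2\|\tilde G\Pi_\alpha\tilde G\|_2^2\le\frac4\tau.$$

In $\frac12\nabla^2U-\partial_\tau U$ the terms $g_1g_2$ cancel, and $\beta^2|Q_{12}|\le1/\tau$. This proves (a).

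Since $\partial_jH=-\Delta_{jj}e_je_j^\top$, we have $\partial_jU=-w_j$. The vector $\zeta_j=\Delta_{jj}^{1/2}S^{1/2}Ge_j$ satisfies $|\zeta_j|^2=w_j$ and $p_\alpha(\partial_j)=-\zeta_j^\top\Pi_\alpha\zeta_j$. Thus $|p_1(\partial_j)|+|p_2(\partial_j)|\le w_j$. If $E$ has rank one and norm one, then $|p_\alpha(\partial_E)|\le2\beta$ and

$$|\operatorname{Tr}(G\,\partial_EH\,G\,\partial_jH)|=\beta|\zeta_j^\top\hat E\zeta_j|\le\beta w_j.$$

Now (5) gives (b).

For (c), use $\Delta\mathcal G_{12}=b\mathcal X\mathcal G_{22}$ in $W=\eta(\operatorname{Tr}\otimes\varphi)(\mathcal G_{12}^*\Delta\mathcal G_{12})$. Substituting for both factors gives the integral formula. Substituting for one and applying the Cauchy–Schwarz inequality gives

$$W\le\eta\|\mathcal X\|\,\|b\mathcal G_{12}\|_2\|\mathcal G_{22}\|_2=\|\mathcal X\|\sqrt{\operatorname{Im}g_1\operatorname{Im}g_2}. \tag{6}$$

Both bounds follow, since $\tau^2\operatorname{Im}g_1\operatorname{Im}g_2\le y_1y_2\le\tau T$.

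For (d), put $\Sigma=\Delta^{-1/2}C\Delta^{-1/2}$ and $m=\Delta^{1/2}G_{11}\Delta^{1/2}$, so that $w_j=\operatorname{Im}m_{jj}$. Equation (3) becomes

$$m=-(I+g_2\Sigma)^{-1},\qquad g_1=\operatorname{Tr}\Sigma m,\qquad z+g_1=-T/g_2. \tag{7}$$

Hence $\|m\|\le|g_2|/\operatorname{Im}g_2$ and $\operatorname{Im}g_1\le T\operatorname{Im}g_2/|g_2|^2$. With (6) this yields

$$W\le qT,\qquad \sum_jw_j^2\le W\|m\|\le qT. \tag{8}$$

By (5), $\partial_i\partial_jU$ differs from $-\delta_{ij}w_j-2\operatorname{Re}m_{ij}\operatorname{Im}m_{ij}$ by at most $w_iw_j/K$. Entrywise multiplication by $\Gamma$ increases operator norms by a factor at most $\gamma$ (Schur's inequality), and $\operatorname{Im}m\ge0$. So $|\sum\Gamma_{ij}\operatorname{Re}m_{ij}\operatorname{Im}m_{ij}|\le\gamma\|m\|W$, and (d) follows. ∎

Letting $\eta\to0$ in (c) and (d) gives $x\rho(x)\le qT/\pi$. Thus, for every positive semidefinite $C$,

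$$|n_C(x)-n_C(x')|\le qT\,|\log(x/x')|. \tag{9}$$

Lemma 1 is useful where $K\ge1$, whereas $U$ resolves individual eigenvalues only where $K$ is not large. We therefore let $\eta$ depend on $(X,a,\tau)$.

**Lemma 2.** *For every $\kappa\ge1$ there is a smooth function $F(X,a,\tau)$ with*

$$|F-\mu(1,\infty)|\lesssim\kappa\log\big(T+\|\mathcal X\|/\sqrt\tau\big) \tag{10}$$

*and the following property. At each point where $F$ is not locally constant, there are $z_0$ with $K(z_0)\ge\kappa$ and a real function $\varpi=O(1)$ on the circle $|z-z_0|=\frac12\operatorname{Im}z_0$ such that, for all directional derivatives in $(X,a,\tau)$,*

$$\partial F=\operatorname{av}(\varpi\,\partial U),\qquad \partial\partial'F=\operatorname{av}(\varpi\,\partial\partial'U)+O\big(\kappa^{-1}\operatorname{av}|\partial U|\operatorname{av}|\partial'U|\big). \tag{11}$$

*Here $\operatorname{av}$ is the average over the circle.*

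*Proof.* Let $z=1+i\eta$, $\eta=e^\ell$ and $s=(\lambda-1)/\eta$. Then $K=\int(1+s^2)^{-1}d\mu$. Define the smoothed count $\mathsf n=\int h(s)\,d\mu$, where

$$h(s)=\frac12+\frac1\pi\Big[\arctan s+\frac{s}{1+s^2}-\frac{2s}{(1+s^2)^2}\Big],\qquad h'(s)=\frac{8s^2}{\pi(1+s^2)^3}.$$

In terms of $L$,

$$K=-\eta\operatorname{Im}L',\qquad \mathsf n=T+\pi^{-1}\big(U-\eta\operatorname{Re}L'+\eta^2\operatorname{Im}L''\big).$$

So $K$, $\mathsf n-T$ and their $\ell$-derivatives are fixed linear combinations of scaled derivatives of the harmonic function $U$. By the Poisson formula, each is an average of $U$ against a bounded function on the circle of radius $\eta/2$ about $z$.

The derivative $\partial_\ell$ acts on the integrands as $-s\,\partial_s$. The form of $h'$ then gives

$$K_\ell=\int\frac{2s^2\,d\mu}{(1+s^2)^2}\ge0,\qquad |\mathsf n_\ell|+|\mathsf n_{\ell\ell}|+|K_{\ell\ell}|\lesssim K_\ell. \tag{12}$$

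Let $\ell^*$ be the unique solution of $K+\kappa\ell=\kappa$. It is smooth in $(X,a,\tau)$. Put $F^0=\mathsf n(\ell^*)$ and $z_0=1+ie^{\ell^*}$.

Since $|h(s)-1_{s>0}|\lesssim(1+s^2)^{-1}$, we have $|F^0-\mu(1,\infty)|\lesssim K(z_0)=\kappa(1-\ell^*)$. If $\ell^*\le0$, then $K(z_0)\ge\kappa$. Splitting the integral at $\lambda=1/2$ gives $1\le K\le2\eta W+4\eta^2T$, so Lemma 1(c) yields $-\ell^*\lesssim\log(T+\|\mathcal X\|/\sqrt\tau)$. Thus $F^0$ satisfies (10).

If $\ell^*>0$, then $K(z_0)<\kappa$ and $s\ge-1$ on the support of $\mu$. For such $s$ we have $1-h(s)\le c_0(1+s^2)^{-1}$ with an absolute constant $c_0$, so $F^0\ge T-c_0\kappa$. Let $F=\psi(F^0)$, where $\psi$ is smooth, equal to the identity below $T-2c_0\kappa$ and constant above $T-c_0\kappa$, with $0\le\psi'\le1$ and $|\psi''|\lesssim1/\kappa$. Then (10) persists, and $F$ is locally constant where $\ell^*>0$.

To differentiate at a given point, freeze the number $\vartheta=\mathsf n_\ell/(K_\ell+\kappa)=O(1)$ there and put $f=\mathsf n-\vartheta(K+\kappa\ell-\kappa)$. Then $F^0=f(\ell^*)$ identically, and $f_\ell=0$ at that point. Hence

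$$\partial F^0=\partial f,\qquad \partial\partial'F^0=\partial\partial'f+\partial f_\ell\,\partial'\ell^*+\partial'f_\ell\,\partial\ell^*+f_{\ell\ell}\,\partial\ell^*\partial'\ell^*,$$

where $\partial\ell^*=-\partial K/(K_\ell+\kappa)$. With (12) and the chain rule for $\psi$, this gives (11). ∎

The functions $\eta,y_1,y_2,w_j$ are nonnegative and harmonic in $z$. By Harnack's inequality they vary by bounded factors on the circle. So $F$ obeys, up to constants, all the derivative bounds of Lemma 1, with $\beta$ and $w_j$ evaluated at $z_0$ and $1/K$ replaced by $1/\kappa$.

Two devices are common to the proofs of the theorems. First, let $\Omega$ be the event that $\|\xi\|\le2q\sqrt T$ and that all the quantities $Y_i\cdot Y_j/T$ and $M_i\cdot Y_j/T$ lie within $O(\sqrt{\log T/T})$ of their means. By Gaussian concentration and Bernstein's inequality, $\mathbb P(\Omega^c)$ can be made smaller than any prescribed power of $1/T$. Put $u_i=\chi(v_i)$, where $\chi$ is smooth, equals $\log$ on $[1/2,2]$, and is constant on $[0,1/4]$ and on $[4,\infty)$. Then $e^u=v$ on $\Omega$, and for every $\xi$,

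$$\nabla_\xi u_i=2\chi'(v_i)\,b_iY_i^\top/T,\qquad \|\nabla_\xi u_i\|_1\lesssim T^{-1/2}. \tag{13}$$

Second, for $0<\varepsilon\le1$ we use the test functions

$$\phi(s)=\big[1+e^{-\varepsilon(\pm(s-k)-s_0)}\big]^{-1},\qquad |\phi'|\le\varepsilon\phi,\quad|\phi''|\le\varepsilon^2\phi.$$

For random variables $F_t$ put $\Psi(t)=\mathbb E\phi(F_t)$. Suppose that $|F_0-k|\le s_0/2$ surely and $\varepsilon s_0\ge2(A+5)\log T$, so that $\Psi(0)\le T^{-A-5}$. Markov's inequality then gives

$$\Psi(t_1)\le T\big(\Psi(0)+T^{-A-5}\big)\ \text{for both signs}\quad\Longrightarrow\quad\mathbb P(|F_{t_1}-k|\ge s_0)\le8T^{-A-4}. \tag{14}$$

*Proof of Theorem 1.* Let $\hat n_0(x)$ count the eigenvalues of $\xi^\top b\operatorname{diag}(v)^{-1}b\,\xi/T$ above $x$. Adding a matrix of rank $r$ shifts singular values by at most $r$ places, so $|\hat n-\hat n_0|\le r$.

Fix an integer $0<k<k_*$, and let $x_k(u)$ be the largest $x$ with $n_{C[e^u]}(x)=k$. The function $n_{C[e^u]}$ is the counting function of $\mathfrak c^*b\operatorname{diag}(e^{-u})b\,\mathfrak c/T$. By the min–max principle, which holds in tracial von Neumann algebras [20], $\log x_k$ is 1-Lipschitz for the supremum norm. Mollification gives a smooth $\Lambda$ with $|\Lambda-\log x_k|\le T^{-10}$ and $\sum_i|\partial\Lambda/\partial u_i|\le1$. Set

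$$a_j(\xi)=\log T+u_j+\Lambda(u),\qquad F_t=F\big(\sqrt t\,\xi,\ a(\xi),\ 1-t\big),$$

with $\kappa=1$. By (13), $\|\nabla_\xi a_j\|_1\lesssim T^{-1/2}$. At $t=0$, (9) gives $\mu(1,\infty)=n_{C[e^u]}(e^\Lambda)=k+O(1)$. Hence $|F_0-k|\lesssim\log T$ for every $\xi$.

Let $\Phi=\phi(F)$. By Lemmas 1 and 2,

$$\big|\tfrac12\nabla^2\Phi-\partial_\tau\Phi\big|\lesssim\frac{\varepsilon\Phi}{\tau},\qquad \sum_j\|\nabla\partial_j\Phi\|\lesssim\varepsilon\Phi\,\beta W\le\frac{\varepsilon\Phi\|\mathcal X\|}{\tau}.$$

For $\tau$ bounded below, the first and second derivatives of $\Phi$ used here grow at most polynomially in $\xi$. Gaussian integration by parts therefore gives

$$\Psi'(t)=\mathbb E\Big[\tfrac12\nabla^2\Phi-\partial_\tau\Phi+\frac1{2\sqrt t}\sum_j\langle\nabla\partial_j\Phi,\nabla_\xi a_j\rangle\Big].$$

The last sum carries all the dependence between the variances and the data. We bound it by the duality of the operator and trace norms. Since $\|\mathcal X\|\le\|\xi\|+q\sqrt T$ and $\mathbb E[\|\xi\|;\|\xi\|>2q\sqrt T]\lesssim q\sqrt T\,e^{-T/2}$, we obtain

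$$\Psi'(t)\lesssim\frac{\varepsilon q}{\sqrt t\,(1-t)}\big(\Psi(t)+e^{-T/2}\big).$$

Let $t_1=1-T^{-A'}$, with $A'$ depending only on $A$ and chosen below. Take $\varepsilon$ to be a small multiple of $1/q$, so that the coefficient above has integral at most $\log T$ over $[0,t_1]$. Grönwall's inequality verifies the hypothesis of (14), with $s_0$ a large multiple of $q\log T$. By (10), on $\Omega$ and outside an event of probability $8T^{-A-4}$,

$$|\mu(1,\infty)-k|\lesssim q\log T\qquad\text{at }t=t_1. \tag{15}$$

It remains to remove the residual free noise. At $t_1$ we have $\mathcal X=\xi+\mathcal E$, with $\|\mathcal E\|\le3q\sqrt T\,T^{-A'/2}$ on $\Omega$. Work in an eigenbasis of $C$, ordered by decreasing eigenvalue. Let the subscript 1 denote the first $\min(N,T)$ rows and 2 the others, if any.

The least singular value of an $n\times n$ standard Gaussian matrix is below $s$ with probability at most $2.35\,s\sqrt n$ [21]. So, outside an event of probability $T^{-A-4}$, $\xi_1$ has a right inverse $\xi_1^+$ of norm at most $T^{A+5}$. Put $\mathcal Z=I+\xi_1^+\mathcal E_1$ and, if $N>T$, $\mathcal E'=(\mathcal X_2\mathcal Z^{-1}-\xi_2)\xi_1^{-1}$. For $A'$ large enough, $\mathcal Z-I$ and $\mathcal E'$ have norm at most $T^{-10}$, and

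$$\mathcal X\mathcal Z^{-1}=\xi+\begin{pmatrix}0\\ \mathcal E'\xi_1\end{pmatrix}.$$

By the ordering of the eigenvalues, $|b(\mathcal X\mathcal Z^{-1}-\xi)y|\le T^{-10}|b\xi y|$ for every vector $y$. The condition number of $\Delta$ is bounded. So the singular values of $\Delta^{-1/2}b\mathcal X$ and of $\Delta^{-1/2}b\xi$ agree up to a factor $1+O(T^{-10})$, and (15) gives

$$\hat n_0\big(x_ke^{T^{-5}}\big)\le k+O(q\log T),\qquad \hat n_0\big(x_ke^{-T^{-5}}\big)\ge k-O(q\log T). \tag{16}$$

By a union bound, $\Omega$ and (16) for all $k$ hold with probability at least $1-T^{-A}$.

Given $x>0$, take $k=\lceil n_{C[v]}(x)\rceil+1$. If $k\ge k_*$, then $\hat n_0(x)\le k_*\le k$. Otherwise (9) shows that $x>x_ke^{T^{-5}}$, and (16) bounds $\hat n_0(x)$ from above. The lower bound follows in the same way with $k=\lfloor n_{C[v]}(x)\rfloor-1$, and is trivial if $k\le0$. ∎

*Proof of Theorem 2.* By Theorem 1, it suffices to compare $n_{C[e^u]}$ with $n_C$. Both are monotone with values in $[0,k_*]$, so it is enough to do this at the points $x=x_k(0)$, $0<k<k_*$. Take

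$$\kappa^2=q^2+qR/\log T,\qquad a_j=\log(Tx)+tu_j,\qquad F_t=F(0,a,1).$$

By (10), $F_0$ and $F_1$ are within $O(\kappa\log T)$ of $k$ and $n_{C[e^u]}(x)$ respectively.

We have $\Psi'=\sum_i\mathbb E[u_i\partial_i\Phi]$ and $u_i=v_i-1+O((v_i-1)^2)$. The vector field $V_i=b_i(M_i+Y_i)^\top/T$ satisfies $v_i-1=\langle\xi,V_i\rangle-\operatorname{div}V_i$. Integration by parts gives

$$\Psi'(t)=\mathbb E\Big[t\sum_{i,j}\Gamma_{ij}\partial_i\partial_j\Phi+O\Big(\sum_i(v_i-1)^2|\partial_i\Phi|\Big)\Big], \tag{17}$$

where

$$\Gamma_{ij}=\langle V_i,\nabla_\xi u_j\rangle=2\chi'(v_j)\,C_{ij}\,(M_i+Y_i)\cdot Y_j/T^2.$$

On $\Omega$ we have $\|V_i\|_2\|\nabla_\xi u_j\|_2\lesssim1/T$ and

$$T|\Gamma_{ij}|\lesssim|C_{ij}|\big(|C_{ij}|+|M_i\cdot M_j|/T\big)+(\log T)/T.$$

By Lemma 1(d), therefore,

$$\sum_{i,j}|\Gamma_{ij}|w_iw_j\lesssim qR+q^2\log T=\kappa^2\log T,\qquad \sum_i(v_i-1)^2w_i\lesssim q\log T.$$

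Lemmas 1(d) and 2 now bound the integrand of (17) on $\Omega$ by a constant times $(\varepsilon\kappa+\varepsilon^2\kappa^2)\,\Phi\log T$. Off $\Omega$, the same lemmas bound it by a fixed polynomial in $T$ and $\|\xi\|$, so this part contributes at most $T^{-A-5}$.

Taking $\varepsilon$ to be a small multiple of $1/\kappa$, we get $\Psi'\le\Psi\log T+T^{-A-5}$. Thus (14) applies with $t_1=1$ and $s_0$ a large multiple of $\kappa\log T$. A union bound over $k$ completes the proof. ∎

*Proof of Theorem 3.* Constants may now depend on $\delta$. Work on $\Omega$, with $X=0$, $\tau=1$, $a_j=\log(Tx)+tu_j$ and $z=1+i\eta$. At $t=0$ we have $w_j\to\pi\rho_j$ as $\eta\to0$, so $W\ge3\delta T$ for small $\eta$.

Put $B=I+m=-g_2\Sigma m$ and $\mathsf u=\operatorname{diag}(u)$. Differentiating (7) in $t$ gives

$$(T-\operatorname{Tr}B^2)\frac{\dot g_2}{g_2}=-\operatorname{Tr}(B\mathsf um),\qquad \dot m=\tfrac12(\mathsf um+m\mathsf u)+m\mathsf um-\frac{\dot g_2}{g_2}\,mB.$$

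Since $\|B\|_2^2=|g_2|^2\operatorname{Im}g_1/\operatorname{Im}g_2\le T$, we have

$$\operatorname{Re}(T-\operatorname{Tr}B^2)\ge2\|\operatorname{Im}m\|_2^2\ge2W^2/N.$$

As long as $W\ge\delta T$, (8) gives $\|m\|\lesssim1$, and hence $\|\dot m\|\lesssim\|u\|_\infty\lesssim\sqrt{\log T/T}$. So $W$ changes by $o(T)$, and these bounds persist up to $t=1$.

Integrating $\partial_jU=-w_j$ and letting $\eta\to0$, we obtain

$$n_{C[v]}(x)=n_C(x)-\sum_j\rho_ju_j+O(N\|u\|_\infty^2).$$

The expansion now follows from Theorem 1 and $u_j=v_j-1+O(\log T/T)$. The sum $\sum_j\rho_j(v_j-1)$ has variance $\sigma^2$. It is an average of $T$ independent copies of a centred Gaussian quadratic form, whose kurtosis is at most 15. Lyapunov's theorem gives the Gaussian limit. ∎

We now return to the models of Ref. [1]. Consider first the one factor model, with arbitrary loadings $|\gamma_i|<1$ and any factor $f$ independent of the noise. Put the factor in $M$. After rescaling, $C$ is diagonal with entries

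$$\lambda_i=\frac{1-\gamma_i^2}{1-\gamma_i^2+\gamma_i^2\,\overline{f^2}},\qquad \overline{f^2}=\frac1T\sum_tf(t)^2.$$

Since $R\le1$, Theorem 2 shows that Eq. (2) with these $\lambda_i$ is accurate to $O(q\log T)$ eigenvalues. The ansatz $\lambda_i=1-\gamma_i^2$ of Ref. [1] is recovered when the realized variance of the factor is one.

Next let $M=0$ and $T/N\to Q\in(0,\infty)$. Suppose that $C$ is bounded below by a fixed positive multiple of $I$ and is invariant under a transitive group of permutations. The lower bound on $C$ and the identity $\int\lambda\,\rho(d\lambda)=N$ place a positive fraction of $\rho$ in a fixed compact subset of $(0,\infty)$. So there are points with $x\rho(x)\ge\delta T$. At these points $\rho_j=x\rho(x)/N$, and

$$\sigma^2=\frac{2(x\rho(x))^2}{NT}\,R\asymp R.$$

When $R\gg\log^2T$, Theorem 3 therefore shows that Theorem 2 is sharp up to a factor $\sqrt{\log T}$. A multifactor model with disjoint groups of size $n$ and a fixed common loading $\gamma<1$ has $R=1+(n-1)\gamma^4$. For a single group, the uncorrected equation errs by an order of $\sqrt N$ eigenvalues.

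For a hierarchical example in the same regime, place $N=2^D$ variables at the leaves of a binary tree, with one Gaussian factor at each node. Choose the loadings so that $C_{ij}=\theta^{d(i,j)}$, where $0<\theta<1$ and $d(i,j)$ is the height of the lowest common ancestor. Then

$$R=1+\tfrac12\sum_{l=1}^D(2\theta^2)^l.$$

If $\theta\le2^{-1/2}$, Eq. (2) is accurate to $O(\log N)$ eigenvalues over the whole spectrum, although $\|C\|$ diverges as a power of $N$ once $\theta>1/2$. If $\theta>2^{-1/2}$, its error at the bulk points above is asymptotically Gaussian, of order $N^{1/2+\log_2\theta}$. Replacing $C$ by $C[v]$ restores logarithmic accuracy for every $\theta$.

In the frequency domain model, $M_{it}=\gamma\sqrt2\sin(\omega t+\phi_i)$ has rank at most two and the noise has variance $1-\gamma^2$. For fixed $\gamma<1$ and $\omega\notin\pi\mathbb Z$, we have $|M_i|^2/T=\gamma^2+O(1/T)$ for all phases. Theorem 2, monotonicity and (9) give

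$$\sup_{x>0}\,|\hat n(x)-n_{(1-\gamma^2)I}(x)|=O(q\log T)$$

with high probability, including when $T<N$.

To summarize, for models whose Gaussian part is serially independent, and up to the rank of any additional signal: (i) Eq. (2) applied to $C[v]$ misplaces $O(q\log T)$ eigenvalues, whatever the number, strength and nesting of the factors; (ii) using $C$ itself adds at most $O(\sqrt{qR\log T})$; (iii) for $M=0$ and $N=O(T)$, the added error in the bulk is a linear function of the sample variances, up to $O(\log T)$. These are statements about counts, and they do not locate a single isolated eigenvalue. Non-Gaussian and serially correlated noise are not treated.

---

[1] F. Lillo and R. N. Mantegna, arXiv:cond-mat/0305546.

[2] V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).

[3] A. M. Sengupta and P. P. Mitra, Phys. Rev. E **60**, 3389 (1999).

[4] J. W. Silverstein and S.-I. Choi, J. Multivariate Anal. **54**, 295 (1995).

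[5] N. El Karoui, Ann. Appl. Probab. **19**, 2362 (2009).

[6] Y. Akama, arXiv:2212.05504.

[7] Y. Yin, S. Zheng and T. Zou, Bernoulli **29**, 984 (2023).

[8] D. Morales-Jimenez, I. M. Johnstone, M. R. McKay and J. Yang, Statist. Sinica **31**, 571 (2021).

[9] T. Zhou and Y. Yin, arXiv:2610.30082.

[10] Z. Bao, G. Pan and W. Zhou, Electron. J. Probab. **17**, no. 88 (2012).

[11] N. S. Pillai and J. Yin, Ann. Statist. **40**, 1737 (2012).

[12] A. Knowles and J. Yin, Probab. Theory Relat. Fields **169**, 257 (2017).

[13] Z. Fan, R. Ma, E. Paquette and Z. Wang, arXiv:2602.17960.

[14] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz, Random Struct. Algorithms **49**, 503 (2016).

[15] P. Bourgade, P. Lopatto and O. Zeitouni, arXiv:2312.13335, Theorem 1.2.

[16] B. Collins, A. Guionnet and F. Parraud, Camb. J. Math. **10**, 195 (2022).

[17] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. **234**, 419 (2023).

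[18] J. Huang and B. Landon, arXiv:1612.06306.

[19] J. W. Helton, R. Rashidi Far and R. Speicher, Int. Math. Res. Not. 2007, rnm086.

[20] T. Fack and H. Kosaki, Pacific J. Math. **123**, 269 (1986).

[21] A. Sankar, D. A. Spielman and S.-H. Teng, SIAM J. Matrix Anal. Appl. **28**, 446 (2006).
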